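# On the Largest Possible Excess Capacity in Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graf et al. found that the norm-based Rademacher complexity bound of a trained convolutional network can be lowered by orders of magnitude at no cost in accuracy, and that the lowered value barely depends on the task. We determine how far this reduction can go when training is modelled by minimizing the weight norm. For plain ReLU networks with $L$ layers, $c$ channels and $k\times k$ kernels, the largest possible reduction is $(k\sqrt c)^L$, up to polynomial factors. The lower bound persists if the trained network is charged only for its true Lipschitz constant. We then compute exact exponents for an elementary task: deciding whether two dots at distance $2R$ are both present. The smallest product of Lipschitz constants that achieves unit margin is bounded independently of $R$. Yet, at every width $c\ge3$, norm minimization exceeds it by a factor $e^{LI(R/L)+o(L)}$ in plain networks, for an explicit $I>0$, and by $e^{(J+o(1))R}$ in very deep residual networks, with $J\approx0.517$.

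## 1 Introduction

Margin-based generalization bounds for deep networks are dominated by one quantity, the product of the layers' Lipschitz constants divided by the margin [1, 7, 12]. Standard training does not minimize this quantity. A large bound may therefore reflect either the demands of the task or the particular solution that training selects.

Graf et al. [7] separate these causes experimentally. They bound the Rademacher complexity of convolutional and residual networks, and then tighten the norm constraints until accuracy suffers. Their bound drops by factors between roughly $50$ and $10^7$, which they call *excess capacity*. The unconstrained value grows quickly with task difficulty, while the constrained value hardly moves. They also suggest that better optimization could expose a larger effect.

This leaves two questions. (**Q1**) How large can excess capacity be for a given architecture? (**Q2**) Can one prove that training makes capacity grow with difficulty on tasks whose necessary capacity stays fixed? We answer both for networks that nearly minimize the weight norm at a given margin.

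Our **contributions** are the following.

1. We determine the worst-case excess capacity of plain convolutional networks up to polynomial factors (Theorem 3.3). It amounts to the *square root of the fan-in per layer*.
2. We compute the exponential rate of excess capacity on a task with three binary images, for plain networks (Theorem 3.4) and residual networks (Theorem 3.5). Both rates are independent of the width.

## 2 Related Work

Capacity bounds for convolutions are developed in [7, 12, 13], following the spectral approach of [1]. They bound the complexity of a given class. Our question is how large a class is needed to contain the trained network.

For homogeneous networks, weak weight decay leads to a maximal margin relative to the Euclidean norm of the weights [21], and gradient flow approaches stationary points of the same problem [15]. This is equivalent to controlling the product of the layers' Frobenius norms [16]. The resulting bias has been analyzed for linear convolutional networks [8, 11] and for nonlinear ones with full-size filters [22]. In deep fully-connected networks it favors low rank [10, 19], and in matrix factorization a preference for low rank can make norms diverge [17].

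Closest in aim are Vardi et al. [20] and Frei et al. [5]. They show that margin maximization in two-layer ReLU networks produces non-robust solutions although robust ones exist. Their gaps are polynomial and hold at all stationary points. Ours are exponential in depth and have sharp rates, but concern near-global optima. We know of no earlier matching bounds on excess capacity.

## 3 Excess Capacity Analysis

Section 3.1 fixes the setting, Section 3.2 answers **Q1**, and Sections 3.3 and 3.4 answer **Q2**. Complete proofs are in the appendix.

### 3.1 Preliminaries

Convolutions act on $N\times N$ images with stride 1, circular padding and no bias. A kernel $K$ of size $k=2r+1$ consists of matrices $K_t$, its *taps*, and acts by

$$\phi_K(x)(p)=\sum_{t\in\{-r,\dots,r\}^2}K_t\,x(p+t).$$

We write $\operatorname{Lip}(K)$ for the Euclidean operator norm of $\phi_K$. The symbol $\|\cdot\|$ denotes the Euclidean norm of all entries of a vector, matrix or tensor. As in [7], $\|K\|_{2,1}$ is the sum of the norms of all rows of all taps.

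Let $\sigma$ be the ReLU. Hidden layers have $c$ channels and the input has at most $c$. The output has one channel and is read at pixel $0$. A *plain network* $\theta=(K_1,\dots,K_L)$ has output and Lipschitz product

$$f_\theta(x)=(\phi_{K_L}\circ\sigma\circ\dots\circ\sigma\circ\phi_{K_1})(x)(0),\qquad P(\theta)=\prod_i\operatorname{Lip}(K_i).$$

A *residual network* applies a stem $\phi_{K_0}$, then $L$ blocks $h\mapsto h+\phi_{B_i}(\sigma(\phi_{A_i}(h)))$, and then a head $\phi_{K_{L+1}}$. Here

$$P(\theta)=\operatorname{Lip}(K_0)\operatorname{Lip}(K_{L+1})\prod_i\bigl(1+\operatorname{Lip}(A_i)\operatorname{Lip}(B_i)\bigr).$$

In both cases, $\bar L$ is the number of convolutions. We assume $N>4r\bar L$, so that no signal considered below wraps around.

Given images $X=(x_1,\dots,x_n)$ with labels $y_j\in\{\pm1\}$, let $\gamma(\theta)=\min_jy_jf_\theta(x_j)$. The sample is *separable* if some network has $\gamma(\theta)>0$. For such networks, define

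$$\operatorname{cap}(\theta)=\frac{P(\theta)}{\gamma(\theta)},\qquad \operatorname{cap}^*=\inf_{\theta'}\operatorname{cap}(\theta'),\qquad \operatorname{ex}(\theta)=\frac{\operatorname{cap}(\theta)}{\operatorname{cap}^*},$$

where $\theta'$ ranges over separating networks of the same architecture.

**Connection to the Rademacher bound.** The norm-based bound ($\clubsuit$) of [7, Theorem 3.5] equals $\frac4n+\frac{12H_{n-1}}{\sqrt n}\sqrt{\log 2W}\,\mathcal C$. Here $H_{n-1}$ is a harmonic number, $W$ is the largest number of parameters in a layer, and

$$\mathcal C=\Bigl(\sum_{i=1}^{\bar L}\bigl\lceil\tilde C_i^{2/3}\bigr\rceil\Bigr)^{3/2},\qquad \tilde C_i=4\,\frac{\|X\|}{\sqrt n}\,\frac{P}{\gamma}\,\vartheta_i\,\frac{b_i}{s_i}.$$

We evaluate it with the tightest constraints that $\theta$ satisfies and with $\gamma=\gamma(\theta)$, so the empirical ramp risk is zero. Thus $s_i$ is the Lipschitz constant of the $i$-th convolution, and $b_i$ is its $(2,1)$ distance to a reference kernel. The factor $\vartheta_i\le1$ is the share of the residual branch in its block's Lipschitz bound. It equals $1$ outside blocks.

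**Lemma 3.1.** *With zero reference kernels,*

$$1\le\frac{\mathcal C}{4\,(\|X\|/\sqrt n)\operatorname{cap}(\theta)}\le kc\,(2\bar L)^{3/2}.$$

Hence $\operatorname{ex}(\theta)$ is, up to a polynomial factor, the amount by which ($\clubsuit$) can be reduced. Appendix A.6 extends our lower bounds for plain networks to nonzero references.

**Training.** Let $E(\theta)$ be half the sum of all squared weights. For plain networks, put $F(\theta)=\prod_i\|K_i\|$. We call a separating plain network a *weight-decay solution* if

$$\frac{F(\theta)}{\gamma(\theta)}\le2\inf_{\theta'}\frac{F(\theta')}{\gamma(\theta')}.\tag{1}$$

The name is justified by the following variant of an argument in [21].

**Lemma 3.2.** *Let $\mu>0$. If a plain network minimizes $\sum_j\log(1+e^{-y_jf_\theta(x_j)})+\mu E(\theta)$ and has $\gamma(\theta)\ge\log(2n)$, then it satisfies (1). On a separable sample, this applies to every minimizer once $\mu$ is small enough.*

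### 3.2 Worst-case excess capacity

**Theorem 3.3.** *Consider plain networks with $L\ge3$, odd $k\ge3$ and even $c\ge4$.*

*(i) On every separable sample, every weight-decay solution satisfies $\operatorname{ex}(\theta)\le2(k\sqrt c)^L$.*

*(ii) Let $\beta=k\sqrt c$. There is a separable sample on which every weight-decay solution satisfies*

$$\operatorname{ex}(\theta)\ \ge\ \frac{\operatorname{Lip}(f_\theta)/\gamma(\theta)}{\operatorname{cap}^*}\ \ge\ \frac{\beta^{L-1}}{180\,ck^2L^2}.\tag{2}$$

*(iii) Let $\beta=k\sqrt{c/L}$, and suppose the right-hand side of (2) is at least $1$. Then (2) holds on a sample that also satisfies $\max_j\|x_j\|\cdot\operatorname{cap}^*\le90c^{3/2}$.*

**Proof sketch.** Part (i) follows from comparing norms layer by layer. For (ii), the label states whether two vectors in $\mathbb R^{c/2}$, placed near opposite corners of the receptive field, are equal. Isometric layers can carry both vectors to the center. However, any network that compares them must spend a Frobenius norm of about $\sqrt c$ per layer. We also encode the label in a faint, slowly varying cue, which a box filter of Frobenius norm $1$ amplifies by $k$. Weight decay therefore relies on the cue even when it is about $(k\sqrt c)^L$ times weaker than the main signal.

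**Interpretation.** By (i), no method of enforcing constraints can gain more than about $k\sqrt c$ per layer over weight decay. By (ii), this gain is attained. For $3\times3$ kernels and $256$ channels, it is a factor of $48$ per layer. Since (2) bounds the true Lipschitz constant of $f_\theta$, a sharper estimate of that constant cannot remove the excess. In (ii), the necessary capacity $\max_j\|x_j\|\operatorname{cap}^*$ is itself exponential. Part (iii) makes it independent of depth, at the price of a factor $\sqrt L$ in the base.

**Relation to prior work.** The cue is a non-robust feature in the sense of [9]. The channel factor in (ii) comes from a finite-scale version of Jacot's Jacobian bound [10]. For (iii), we combine singular value truncation, as in [6], with the use of the Borsuk–Ulam theorem in nonlinear approximation [4].

### 3.3 Exact exponents for plain networks

Exponential excess also occurs without a planted cue. From now on, $k=3$ and the input has one channel. Let $o=(R,0)$, and let $\delta_p$ be the image with value $1$ at $p$ and $0$ elsewhere. The *two-dot task* consists of the examples

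$$(\delta_o+\delta_{-o},\,+1),\qquad(\delta_o,\,-1),\qquad(\delta_{-o},\,-1),$$

with arbitrary positive multiplicities. The distance $R$ plays the role of task difficulty.

For $v\in(0,1)$, let $\lambda>0$ be the unique solution of the first equation below, and define $I(v)$ by the second:

$$v=\frac{\sinh2\lambda}{2+\cosh2\lambda},\qquad I(v)=\lambda v-\log\frac{2+\cosh2\lambda}{1+2\cosh\lambda}.\tag{3}$$

**Theorem 3.4.** *Fix $v\in(0,1)$, let $R=\lfloor vL\rfloor$ and let $L\to\infty$. For plain networks of any width $c\ge3$, the two-dot task has $2\le\operatorname{cap}^*\le7$, while every weight-decay solution satisfies*

$$\log\operatorname{ex}(\theta)=L\,I(v)+O\bigl(\sqrt{L\log L}\bigr).$$

*Here $I(v)>0$, and the implied constant depends only on $v$.*

For orientation, $I(v)\sim\frac34v^2$ as $v\to0$, $I(\frac12)\approx0.18$, and $I(v)\to\log2$ as $v\to1$.

**Proof sketch.** Weighting pixels by $e^{\pm\lambda p_1}$ bounds the influence of each dot by a product of single-layer gains. We identify the largest gain that a kernel of unit norm can achieve in both directions at once. A stability estimate shows that every kernel with nearly this gain has nearly the same Lipschitz constant, whatever its number of channels. An explicit network attains the optimal total gain up to a polynomial factor. Hence almost all layers of a weight-decay solution are nearly extremal.

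**Interpretation.** A network of small capacity moves the two dots in separate channels. It is cheaper in weight norm to blur both in one shared channel and read the tails that reach the center. The Lipschitz product pays for the whole blur, while only these exponentially small tails contribute to the margin. This gives a provable instance of both observations in [7]: the excess is large and task-dependent, while the necessary capacity is constant.

**Relation to prior work.** Luo et al. [14] describe receptive fields by random walks for uniform or random weights. Razin et al. [18] find a bias towards locality in tensor models of convolutional networks. In Theorem 3.4, the step law of the walk is determined by the training objective. The exponential weighting is the method of Combes and Thomas [3].

### 3.4 Exact exponents for residual networks

Residual networks are not homogeneous in their weights. We therefore work directly with $E^*=\inf\{E(\theta):\gamma(\theta)\ge1\}$. Let $\lambda_*\approx0.883$ be the positive root of $2\lambda\sinh2\lambda=2+\cosh2\lambda$, and put

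$$J=\lambda_*\Bigl(\frac{1+2\cosh\lambda_*}{2+\cosh2\lambda_*}\Bigr)^2\approx0.517.$$

**Theorem 3.5.** *Let $R\to\infty$ and $L/R\to\infty$. For residual networks of any width $c\ge3$, the two-dot task has $2\le\operatorname{cap}^*\le25$. Every sequence of networks with $\gamma(\theta)\ge1$ and $E(\theta)\le E^*+o(R)$ satisfies*

$$\log\operatorname{ex}(\theta)=(J+o(1))\,R.$$

**Interpretation.** In plain networks, the exponent per unit distance is $I(v)/v$, which vanishes as $v=R/L\to0$. With identity shortcuts it tends to $J>0$. Additional depth thus weakens the effect in plain networks but does not remove it in residual ones.

## 4 Discussion

The reductions measured in [7] can be exponential in depth, and for plain networks their largest possible rate is set by the fan-in. The mechanism is a mismatch between the norm that training minimizes and the norm that the bound measures. It requires neither label noise nor imperfect optimization. The parameter-counting bound ($\spadesuit$) of [7] depends only logarithmically on $P/\gamma$, so it registers little of the effect, as in their experiments.

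Our results have limits. They concern near-global optima, and we do not prove that SGD reaches these. The networks read a single output pixel and use no pooling. The samples in Theorem 3.3 are exponentially large. Finally, the theorems compare capacity measures and do not assert a difference in test error.

## Appendix A: Proofs

### A.1 Preliminaries

Every kernel with at most $c$ input and output channels satisfies

$$\begin{gathered}\max_t\|K_t\|_{\rm op}\le\operatorname{Lip}(K)\le\sum_t\|K_t\|_{\rm op}\le\min\{k\|K\|,\|K\|_{2,1}\},\\ \|K\|\le\sqrt c\operatorname{Lip}(K),\qquad\|K\|\le\|K\|_{2,1}\le k\sqrt c\,\|K\|.\end{gathered}\tag{4}$$

The two lower bounds on $\operatorname{Lip}(K)$ follow by applying $\phi_K$ to images supported on one pixel. For the second, sum the squared output norms over the input channels. The other bounds follow from the triangle and Cauchy–Schwarz inequalities.

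*Proof of Lemma 3.1.* Since $\gamma\le P\|x_j\|$ for all $j$, the number $Q=(\|X\|/\sqrt n)\operatorname{cap}(\theta)$ is at least $1$. By (4), $1\le b_i/s_i\le kc$ for nonzero kernels, and zero kernels contribute nothing. The first layer gives $\mathcal C\ge4Q$. Every summand in $\mathcal C$ is at most $2(4kcQ)^{2/3}$, which gives the upper bound. ∎

*Proof of Lemma 3.2.* Let $\theta'$ separate the sample. Rescale its layers to have equal norms and $E(\theta')=E(\theta)$. This preserves $F'/\gamma'$, and $F'\ge F$ by the AM–GM inequality. Optimality of $\theta$ gives

$$\tfrac12e^{-\gamma}\le\log(1+e^{-\gamma})\le n\log(1+e^{-\gamma'})\le ne^{-\gamma'}.$$

Thus $\gamma'\le\gamma+\log(2n)\le2\gamma$, which implies (1). On a separable sample, the minimal objective tends to $0$ with $\mu$, so the margins of the minimizers tend to infinity. ∎

### A.2 Worst-case excess capacity

**Lemma A.1.** *Let $\Phi=A_\ell\circ\sigma\circ\dots\circ\sigma\circ A_1$ be a fully-connected network on $\mathbb R^m$ of width at most $c$. Let $F_\Phi=\prod_i\|A_i\|$ and $\rho>0$.*

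*(a) Every closed ball of radius $2^{c\ell}\rho$ contains $u,u'$ at distance $2\rho$ with $\|\Phi(u)-\Phi(u')\|\le2\rho F_\Phi\,m^{-\ell/2}$.*

*(b) Every closed ball of radius $\rho$ contains $u,u'$ at distance $2\rho$ with $\|\Phi(u)-\Phi(u')\|\le2\rho F_\Phi\,(m/\ell)^{-\ell/2}$.*

*Proof.* (a) Visit the at most $c\ell$ ReLU units layer by layer. On the current ball, the input of the next unit is linear. It is therefore nonnegative or nonpositive on a sub-ball of half the radius, to which we pass. We end with a ball of radius at least $\rho$ on which $\Phi$ equals a matrix $T=A_\ell D_{\ell-1}\cdots D_1A_1$, with diagonal $0/1$ matrices $D_i$.

Let $\pi(A)$ be the product of the $m$ largest singular values of $A$, padded with zeros. This is the operator norm of the $m$-th exterior power of $A$, so it is submultiplicative. Moreover, $\pi(D_i)\le1$, and $\pi(A)\le(\|A\|/\sqrt m)^m$ by AM–GM. The $m$-th singular value of $T$ is thus at most $\pi(T)^{1/m}\le F_\Phi m^{-\ell/2}$. Choose $u-u'$ along the corresponding singular vector.

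(b) Let $j=\lceil m/\ell\rceil$. For each $i$, record the coordinates of the input of $A_i$ along its $j-1$ leading right singular vectors, or along all of them if there are fewer. This gives at most $(j-1)\ell\le m-1$ continuous functions on the boundary sphere. By the Borsuk–Ulam theorem, they agree at two antipodal points $u,u'$. For this pair, the difference entering $A_i$ is orthogonal to the recorded singular vectors. Hence $A_i$ stretches it by at most $\|A_i\|/\sqrt j$, and $\sigma$ does not stretch it. ∎

*Proof of Theorem 3.3.* For (i), let $\theta'$ be any separating network. By (4) and (1),

$$P/\gamma\le k^LF/\gamma\le2k^LF'/\gamma'\le2(k\sqrt c)^LP'/\gamma'.$$

We prove (ii) and (iii) together. Put $m=c/2$, $\ell=L-1$ and $\rho=c^L$. Set

$$(\chi,M)=(c,\,2^{cL}\rho)\ \text{ for (ii)},\qquad(\chi,M)=(c/L,\,2\rho)\ \text{ for (iii)},$$

so that $\beta=k\sqrt\chi$ in both cases.

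*Step 1: the sample.* Images have $m+1$ channels. Let $\Gamma=\{M,M+1,\dots,2M\}^m$ and $t_*=(r,r)$. For $u,u'\in\Gamma$, let $x_{u,u'}$ hold $u$ at pixel $\ell t_*$ and $u'$ at pixel $-\ell t_*$ in the first $m$ channels, and zeros elsewhere. The cue $\xi_y$ is supported on $[-rL,rL]^2$ in the last channel, where

$$\xi_y(p)=\eta\Bigl(1+\frac{y\,p_1}{rL}\Bigr),\qquad\eta=5rL\rho\,\beta^{-\ell}.$$

The sample contains $(x_{u,u'}+\xi_y,\,y)$ with $y=+1$ whenever $u=u'$, and with $y=-1$ whenever $\|u-u'\|\ge\rho$. All images are nonnegative, and

$$\|\xi_y\|\le2\eta(2rL+1)\le5k^2L^2\rho\,\beta^{-\ell}.\tag{5}$$

*Step 2: a network of small capacity.* The first layer makes two copies of the first $m$ channels, using the taps $t_*$ and $-t_*$. Its Lipschitz constant is $\sqrt2$. Layers $2,\dots,\ell-1$ continue these two shifts isometrically.

Put $z=u-u'$. Using the same two taps, layer $\ell$ computes at pixel $0$ the $m+2\le c$ numbers

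$$z_1,\dots,z_m,\qquad-\textstyle\sum_jz_j,\qquad\sum_ju_j.$$

By (4), its Lipschitz constant is at most $\sqrt{1+2m}+\sqrt{1+m}\le3\sqrt m$. The last layer has one tap, of norm at most $\sqrt{2m}$, and outputs

$$\frac{\rho}{6mM}\sum_ju_j-\Bigl(\sum_j\sigma(z_j)+\sigma\bigl(-\textstyle\sum_jz_j\bigr)\Bigr).$$

The first term lies in $[\rho/6,\rho/3]$. The bracket equals $\max\{\sum_j\sigma(z_j),\sum_j\sigma(-z_j)\}$, which vanishes for $z=0$ and is at least $\|z\|/2$. The margin is therefore at least $\rho/6$, while $P\le6m$. Hence

$$\operatorname{cap}^*\le18c/\rho.\tag{6}$$

*Step 3: a network of small weight norm.* Apply to the cue channel, $\ell$ times, the scalar kernel with all taps equal to $1/k$. This kernel has norm $1$ and multiplies affine functions by $k$. The result $h$ thus equals $k^\ell\xi_y$ on $[-r,r]^2$.

Let the last layer, of norm $\sqrt2$, output $h(1,0)-h(-1,0)=2y\eta k^\ell/(rL)$. This network has $\gamma/F=5\sqrt2\,\rho\chi^{-\ell/2}$. By (1), every weight-decay solution satisfies

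$$\gamma\ge3\rho\,\chi^{-\ell/2}F.\tag{7}$$

*Step 4: removing the cue.* Fix a weight-decay solution and apply it to the cue-free images $x_{u,u'}$. A pixel of layer $i$ depends only on input pixels within sup-distance $ri$, and it vanishes if these are all zero.

In layer $\ell$, only pixel $0$ can depend on both $u$ and $u'$. The only path from $\ell t_*$ to that pixel uses the tap $t_*$ in every layer, and all other inputs along this path vanish before layer $\ell$. The same holds for $-\ell t_*$. The pre-activation at pixel $0$ is therefore $\Phi_+(u)+\Phi_-(u')$, where $\Phi_\pm$ is the fully-connected network with matrices $(K_i)_{\pm t_*}$, $i\le\ell$.

All other contributions to $f_\theta$ depend on at most one of $u,u'$. They cancel in the following mixed difference, so

$$f_\theta(x_{u,u})+f_\theta(x_{u',u'})-f_\theta(x_{u,u'})-f_\theta(x_{u',u})\le2\|K_L\|\min_\pm\|\Phi_\pm(u)-\Phi_\pm(u')\|.\tag{8}$$

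Since $\|(K_i)_{t_*}\|\,\|(K_i)_{-t_*}\|\le\|K_i\|^2/2$, one of the two networks, say $\Phi$, has $F_\Phi\le2^{-\ell/2}\prod_{i\le\ell}\|K_i\|$.

Apply Lemma A.1 to $\Phi$ inside $[M,2M]^m$, using (a) for (ii) and (b) for (iii). We obtain two points at distance $2\rho$ whose images are within $2\rho F_\Phi(\chi/2)^{-\ell/2}$ of each other. Round them to $u,u'\in\Gamma$. This moves each by at most $\sqrt m/2$. As $\Phi$ is $F_\Phi$-Lipschitz and $\sqrt m\le\rho\min\{1,(\chi/2)^{-\ell/2}\}$, we get

$$\|u-u'\|\ge\rho,\qquad\|\Phi(u)-\Phi(u')\|\le3\rho F_\Phi(\chi/2)^{-\ell/2}.$$

All four pairs in (8) therefore occur in the sample, and their labels are the signs in (8). By (7), the right-hand side of (8) is at most $6\rho\chi^{-\ell/2}F\le2\gamma$. One of the four cue-free images thus has $yf_\theta\le\gamma/2$. Adding the cue raises this value to at least $\gamma$. By (5),

$$\frac P\gamma\ge\frac{\operatorname{Lip}(f_\theta)}{\gamma}\ge\frac{\beta^\ell}{10k^2L^2\rho}.\tag{9}$$

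Together with (6), this proves (2).

In case (iii), $\|x_{u,u'}\|\le4\sqrt c\,\rho$. The hypothesis and (5) give $\|\xi_y\|\le\rho$. So every image has norm at most $5\sqrt c\,\rho$, and (6) gives the remaining claim. ∎

### A.3 Estimates for the two-dot task

Fix $\lambda>0$. Define the tilted kernel $K^\lambda$ by $K^\lambda_t=e^{\lambda t_1}K_t$, and let $\theta^\lambda$ be the network with all kernels tilted. Put

$$q(K)=\Bigl(\tfrac12\operatorname{Lip}(K^\lambda)^2+\tfrac12\operatorname{Lip}(K^{-\lambda})^2\Bigr)^{1/2}.$$

By (4),

$$q(K)\le9e^\lambda\operatorname{Lip}(K).\tag{10}$$

For $t\in\{-1,0,1\}^2$, let $w_t=\cosh(\lambda t_1)$. Set $Z=\|w\|$ and $\tau=\sum_tw_t/Z$. Then

$$Z^2=3(2+\cosh2\lambda),\qquad\frac\tau Z=\frac{1+2\cosh\lambda}{2+\cosh2\lambda}.$$

**Lemma A.2.** *Every plain or residual network that separates the two-dot task satisfies $2\gamma e^{\lambda R}\le P(\theta^{\pm\lambda})$ for both signs.*

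*Proof.* Compare the activations on $\delta_o+\delta_{-o}$ and on $\delta_{-o}$. Measure their differences $h$ by $\|\omega h\|$, where $\omega(p)=e^{\lambda(R-p_1)}$. These differences are supported within sup-distance $\bar L$ of $o$ and do not wrap around. Thus $\omega\,\phi_K(h)=\phi_{K^\lambda}(\omega h)$.

Each convolution therefore increases the weighted norm by a factor of at most $\operatorname{Lip}(K^\lambda)$, while ReLUs and identity maps do not increase it. The input difference has weighted norm $1$. The output difference has weighted norm at least $2\gamma\,\omega(0)=2\gamma e^{\lambda R}$. The other sign follows by exchanging the dots. ∎

**Lemma A.3.** *Every $3\times3$ kernel, with any number of channels, satisfies*

$$q(K)^2+\frac{(\operatorname{Lip}(K)-\tau\|K\|)^2}{2+e^{2\lambda}}\le Z^2\|K\|^2.$$

*Proof.* Assume $\|K\|=1$. Put $a_t=\|K_t\|$, $z_t=\sinh(\lambda t_1)$ and $D=\sum_ta_t-\operatorname{Lip}(K)\ge0$. Split $K^{\pm\lambda}$ into $e^{-\lambda}K$ and a remainder, whose taps are nonnegative multiples of those of $K$. By (4),

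$$\operatorname{Lip}(K^{\pm\lambda})\le e^{-\lambda}\operatorname{Lip}(K)+\sum_t(e^{\pm\lambda t_1}-e^{-\lambda})a_t=\langle a,w\rangle-e^{-\lambda}D\pm\langle a,z\rangle.$$

Square and average over the sign. As $0\le e^{-\lambda}D\le\langle a,w\rangle$, this gives

$$q(K)^2\le\langle a,w\rangle^2+\langle a,z\rangle^2-e^{-2\lambda}D^2.$$

Let $\varphi\in[0,\pi/2]$ be the angle between the unit vector $a$ and $w$. Since $z\perp w$ and $\|z\|^2=Z^2-9$, we obtain

$$q(K)^2\le Z^2-9\sin^2\varphi-e^{-2\lambda}D^2.$$

On the other hand,

$$|\operatorname{Lip}(K)-\tau|\le3\|a-w/Z\|+D\le3\sqrt2\sin\varphi+D.$$

By Cauchy–Schwarz, the square of the last expression is at most $(2+e^{2\lambda})(9\sin^2\varphi+e^{-2\lambda}D^2)$. ∎

Our constructions use two further facts.

*Read-out.* Suppose two features $(\alpha,\alpha')$ take the values $(a,b)$, $(b,a)$ and $(a+b,a+b)$ on $\delta_o$, $\delta_{-o}$ and $\delta_o+\delta_{-o}$, where $a>b\ge0$. Then

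$$\frac{a-b}{3(a+b)}(\alpha+\alpha')-\sigma(\alpha-\alpha')-\sigma(\alpha'-\alpha)\tag{11}$$

has margin $\frac23(a-b)$, and all its coefficients are at most $1$ in absolute value. In particular, suppose a channel holds the convolution of the input with a symmetric kernel $G\ge0$. Its values at the pixels $(\pm1,0)$ have this form, with $a=G(R-1,0)$ and $b=G(R+1,0)$, provided $a>b$.

*Local limit theorem* [2, §22]. Let $S_m$ be a sum of $m$ i.i.d. steps in $\mathbb Z^2$, whose law has finite support containing $\{-1,0,1\}^2$. There is $C>0$ such that $m\,\mathbb P(S_m=p_m)\to C$ whenever $p_m\in\mathbb Z^2$ and $p_m-\mathbb ES_m$ stays bounded.

We use the step law $\nu(t)=w_te^{\lambda t_1}/Z^2$. It has mean $(v,0)$, with $v$ as in (3).

### A.4 Plain networks

*Proof of Theorem 3.4.* Take $\lambda$ from (3). The number $I(v)=\lambda v+\log(\tau/Z)$ is the Kullback–Leibler divergence of $\nu$ from $w/\sum_tw_t$, so it is positive.

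*Necessary capacity.* Images of opposite labels are at distance $1$, so $\operatorname{cap}^*\ge2$. For the upper bound, copy the input to two channels, shift these in opposite directions for $R$ layers, and pass them on unchanged until layer $L-2$. This has Lipschitz product $\sqrt2$ and yields features with $(a,b)=(1,0)$. The last two layers implement (11) with Lipschitz constants $2$ and $\sqrt{19}/3$. The margin is $2/3$, so $\operatorname{cap}^*\le\sqrt{38}<7$.

*Minimal weight norm.* Use the scalar kernel $w/Z$, of norm $1$, in the first $m=L-2$ layers. All activations are nonnegative, so these layers compute the convolution with

$$G(p)=Z^me^{-\lambda p_1}\,\mathbb P(S_m=p),$$

where $S_m$ has step law $\nu$. As $R-mv$ is bounded, the local limit theorem gives

$$G(R-1,0)-G(R+1,0)=(2C\sinh\lambda+o(1))\,Z^me^{-\lambda R}/m.$$

Appending (11) yields a network with $F/\gamma=O(L)\,e^{\lambda R}Z^{-L}$.

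Now let $\theta$ be a weight-decay solution, and put $d_i=\log\bigl(Z\|K_i\|/q(K_i)\bigr)$. By Lemma A.3, $d_i\ge0$. The geometric mean of the two bounds in Lemma A.2 gives

$$2\gamma e^{\lambda R}\le\prod_iq(K_i)=Z^LF\,e^{-\sum_id_i}.$$

Comparing with the network above through (1), we conclude that

$$\log(F/\gamma)=\lambda R-L\log Z+O(\log L),\qquad\sum_id_i=O(\log L).\tag{12}$$

*Lipschitz product.* We claim that

$$\Bigl|\log\frac{\operatorname{Lip}(K_i)}{\tau\|K_i\|}\Bigr|\le d_i+O\bigl(\sqrt{d_i}\bigr).\tag{13}$$

Lemma A.3 gives $|\operatorname{Lip}(K_i)/\|K_i\|-\tau|=O(\sqrt{d_i})$. This proves (13) when $d_i$ is below a small constant depending on $\lambda$. For larger $d_i$, (13) follows from

$$\frac{Ze^{-d_i}}{9e^\lambda}\le\frac{\operatorname{Lip}(K_i)}{\|K_i\|}\le3,$$

which holds by (10) and (4).

Summing (13) and applying Cauchy–Schwarz gives $\log(P/F)=L\log\tau+O(\sqrt{L\log L})$. Adding the first identity in (12) completes the proof. ∎

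If the factor $2$ in (1) is relaxed to $e^{o(L)}$, the same proof gives $\log\operatorname{ex}(\theta)=LI(v)+o(L)$.

### A.5 Residual networks

*Proof of Theorem 3.5.* Take $\lambda=\lambda_*$, so that $\nu$ has mean $(1/(2\lambda),0)$. In the constructions, unused blocks have zero kernels.

*Necessary capacity.* As before, $\operatorname{cap}^*\ge2$. Let the stem copy the input to two channels. In $R$ blocks, let $A_i$ shift these channels in opposite directions and let $B_i$ multiply by $R$. At pixel $0$ we obtain features with $(a,b)=(R^R,0)$.

One more block, with Lipschitz constants $2$ and $\sqrt2$, writes $|\alpha-\alpha'|$ to a third channel. The head $(\frac13,\frac13,-1)$ completes (11). Hence

$$\operatorname{cap}^*\le\sqrt2\,\Bigl(1+\frac1R\Bigr)^R(1+2\sqrt2)\,\frac{\sqrt{11}}3\cdot\frac32<25.$$

*Minimal weight norm.* Fix $\varepsilon>0$ and let $m=\lceil(1+\varepsilon)\lambda R/\varepsilon\rceil$. Eventually $m<L$. Let the stem pass the input to one channel, and use the scalar kernels $A_i=B_i=\sqrt\varepsilon\,w/Z^2$ in $m$ blocks. Each block contributes $\varepsilon/Z^2$ to $E$. Together they compute the convolution with

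$$G(p)=(1+\varepsilon)^me^{-\lambda p_1}\,\mathbb P(S_m=p),$$

where $S_m$ has step law $(\delta_0+\varepsilon\,\nu*\nu)/(1+\varepsilon)$.

The mean of $S_m$ stays within bounded distance of $o$. Since $(1+\varepsilon)\log(1+\varepsilon)>\varepsilon$, the local limit theorem gives $G(R-1,0)-G(R+1,0)\to\infty$. One more block and the head implement (11) with bounded weights, so the margin eventually exceeds $1$. Thus $E^*\le(1+\varepsilon)\lambda R/Z^2+O(1)$. As $\varepsilon$ was arbitrary, the networks in the theorem satisfy

$$Z^2E(\theta)\le\lambda R+o(R).\tag{14}$$

*Lipschitz product.* For such a network, put

$$e_i=\tfrac12(\|A_i\|^2+\|B_i\|^2),\qquad g_i=\log\bigl(1+q(A_i)q(B_i)\bigr),\qquad U=\log\frac{\operatorname{Lip}(K_0)\operatorname{Lip}(K_{L+1})}{\gamma}.$$

By Lemma A.3,

$$g_i\le q(A_i)q(B_i)\le Z^2\|A_i\|\|B_i\|\le Z^2e_i.\tag{15}$$

Take the geometric mean of the two bounds in Lemma A.2. By AM–GM and Cauchy–Schwarz, block $i$ contributes a factor of at most $e^{g_i}$. Using (10) for the stem and the head, we obtain

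$$\lambda R\le U+\sum_ig_i+O(1).$$

Also $U\le\log(9E(\theta))=O(\log R)$, since $\gamma\ge1$. Together with (14) and (15), this forces

$$U=o(R),\qquad Z^2\sum_ie_i=\lambda R+o(R),\qquad\sum_i(Z^2e_i-g_i)=o(R).\tag{16}$$

Fix a small $\zeta>0$, and call a block *good* if $e_i>0$ and $g_i\ge(1-\zeta)Z^2e_i$. By (16), the $e_i$ of the other blocks sum to $o(R)$. Each of these blocks contributes between $0$ and $9e_i$ to $\log P$, by (4).

For a good block, $\log(1+Z^2e_i)\ge(1-\zeta)Z^2e_i$, so $e_i=O(\zeta)$. Moreover, (15) gives

$$\|A_i\|\|B_i\|\ge(1-\zeta)e_i,\qquad q(A_i)\ge(1-\zeta)Z\|A_i\|,\qquad q(B_i)\ge(1-\zeta)Z\|B_i\|.$$

Lemma A.3 now yields

$$\log\bigl(1+\operatorname{Lip}(A_i)\operatorname{Lip}(B_i)\bigr)=\bigl(\tau^2+O(\sqrt\zeta)\bigr)e_i.$$

Summing over all blocks and using (16),

$$\log\operatorname{cap}(\theta)=\bigl(\lambda\tau^2/Z^2+O(\sqrt\zeta)\bigr)R+o(R).$$

Since $\lambda\tau^2/Z^2=J$ and $\zeta$ was arbitrary, the theorem follows. ∎

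### A.6 Nonzero reference kernels

The experiments in [7] measure $b_i$ from an initialization $K_i^0$. Suppose that $\operatorname{Lip}(K_i^0)\le2\|K_i^0\|$ for all $i$, as is typical of wide random kernels. We show that, for large $L$, the lower bounds of Theorems 3.3 and 3.4 then hold for the ratio of the values of $\mathcal C$, up to polynomial factors. The trained network may depend on the references.

In Theorem 3.3, (7) and (9) give $P/F\ge3k^{L-3}/(10L^2)$. In Theorem 3.4, $P/F=\tau^Le^{o(L)}$ with $\tau>\sqrt6$. In both cases, for large $L$, some layer has $s_i\ge2.4\|K_i\|$. For this layer, (4) gives

$$s_i\le\operatorname{Lip}(K_i^0)+b_i\le2\|K_i\|+3b_i\le\tfrac56s_i+3b_i.$$

Hence $b_i/s_i\ge1/18$, and the lower bound of Lemma 3.1 loses only this factor.

For the networks of small capacity, rescale the references to $\operatorname{Lip}(K_i^0)\le s_i$, as is done in [7]. Then $b_i\le2kc\,s_i$ by (4), and the upper bound of Lemma 3.1 loses only a factor of $2$. ∎
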